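# Optimal Detection Thresholds for Two-Sample Tests Based on Local Geometric Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample test that counts edges of the $K$-nearest neighbor (NN) graph detects parametric alternatives at distance $N^{-1/4}$ in dimension $d\le 8$, and, in favorable directions, at distance $N^{-1/2+2/d}$ when $d\ge 9$. We ask whether a better use of local geometry can improve these rates. We allow arbitrary functions of a *local summary*: a discrete, translation and scale invariant statistic whose increments have stretched exponential tails in range and in description length. Examples are the frequencies of all labelled neighborhoods of a fixed depth in the $K$-NN or Delaunay graph, and the entire labelled 1-NN graph. We work in the Poissonized model, in fixed dimension.

For smooth, positive, light-tailed densities on $\mathbb R^d$, a total variation bound shows that no such test improves on the two rates. In the normal location family, none improves on $N^{-1/4}$ in any dimension. For smooth densities bounded below on a convex body, with $d\ge2$, the answer changes. The best exponent is $\max(\frac14,\frac12-\frac1d)$ for finite-valued counts in the $K$-NN graph, and $\max(\frac14,\frac12-\frac1{2d})$ for general local summaries. Both are attained on a cube.

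## 1. Introduction

Consider two independent samples from unknown densities in $\mathbb R^d$, of total size $N$, and the problem of testing whether the densities are equal. A well-established approach builds a geometric graph on the pooled sample and counts the edges between the two samples. Friedman and Rafsky [7] used the minimum spanning tree, and Schilling [18] and Henze [9] used the $K$-NN graph. Chen and Friedman [6] and Chen, Chen and Su [5] proposed other combinations of the edge counts.

For stabilizing graphs, edge-count tests have zero Pitman efficiency [2]. Bhattacharya [3] found the scale at which the $K$-NN test begins to respond, for smooth parametric families with compact convex support. It is $N^{-\beta_d}$, where

$$\beta_d=\max\Big(\frac14,\ \frac12-\frac2d\Big), \tag{1.1}$$

provided, when $d\ge9$, that a first-order coefficient is nonzero. Huang and Sen [10] obtained thresholds for a multi-sample statistic. Kanekar [11] treated a two-sided test and growing $K$, and Chen [4] treated Gaussian data in dimension one and in logarithmic dimension. Athreya et al. [1] gave sharp conditions for asymptotic normality under the null.

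These works study specified statistics, through their moments and a central limit theorem. They leave open whether (1.1) is a limitation of edge counts or of the information on which the counts are based. One could also count paths and triangles, record angles, or apply the likelihood ratio test to the whole labelled nearest neighbor graph. This paper bounds the power of all these procedures at once.

### 1.1. The Poissonized model

Fix $d\ge1$, $p\in(0,1)$ and $q=1-p$. A *configuration* is a finite subset of $\mathbb R^d$ whose points carry labels in $\{1,2\}$. Let $\{f_t:|t|\le t_0\}$ be a family of densities, with score $s_t=\partial_t\log f_t$. Under $\mathbb P_t$, the data $\mathcal Z$ consist of two independent Poisson processes: one of intensity $pNf_0$, labelled 1, and one of intensity $qNf_t$, labelled 2. The null hypothesis is $t=0$.

For a statistic $Y$, let $\mathrm{TV}_N(Y,t)$ be the total variation distance between the laws of $Y(\mathcal Z)$ under $\mathbb P_0$ and $\mathbb P_t$. This bounds the difference between power and size for every test based on $Y$, even one that knows $f_0$ and $f_t$.

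We write $B(x,r)$ for the closed Euclidean ball, $B_r=B(0,r)$, and $\langle x\rangle=1+|x|$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, on $t$, or on the function of $Y$ used as a test.

### 1.2. Local summaries

Let $Y$ be a measurable map from configurations to a countable abelian group $\mathbb A$, not depending on $N$. The main case is a histogram with countably many cells. For a labelled point $z$, put

$$D_zY(\omega)=Y(\omega\cup\{z\})-Y(\omega).$$

Call $z$ *stable at radius $r$* in $\omega$ if $D_zY\big((\omega\cap B(z,r))\cup\zeta\big)$ is the same for all configurations $\zeta$ outside $B(z,r)$. This is the strong stabilization of Penrose and Yukich [17]. (The event is universally measurable, which suffices below.)

Let $\mathcal P$ be the unit rate Poisson process on $\mathbb R^d$, with independent labels of probabilities $p$ and $q$. Let $o$ be the origin, with an independent label of the same law.

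**Definition 1.1.** $Y$ is a *local summary* if the following hold.

- **(L1) Invariance.** $Y(a\omega+b)=Y(\omega)$ for all $a\in\mathbb R\setminus\{0\}$ and $b\in\mathbb R^d$.
- **(L2) Stabilization.** The smallest positive integer $R$ at which $o$ is stable in $\mathcal P$ satisfies $\mathbb P(R>r)\le Ce^{-r^c}$.
- **(L3) Description length.** The increment $\lambda_\circ=D_oY(\mathcal P\cap B_R)$ satisfies $\mathbb P(\lambda_\circ\notin\mathbb A_m)\le Ce^{-m^c}$ for some sets $\mathbb A_m\subset\mathbb A$ with $|\mathbb A_m|\le2^m$, $m\ge1$.

As in [3], negative scalars are allowed in (L1). Rotation invariance is not required. Any finite list of local summaries is again a local summary.

To handle ties, we draw the edge $x\to y$ in the $K$-NN graph when $B(x,|x-y|)$ contains at most $K+1$ points. We join $x$ and $y$ in the Delaunay graph when some closed ball has both on its boundary and contains no other point. Graph distances ignore directions.

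**Proposition 1.2.** *Fix $K,k\ge1$. The following are local summaries.*

*(a) Every **$K$-NN count** $\sum_{x\in\omega}\xi(x,\omega)$. Here $\xi$ takes finitely many values in some $\mathbb Z^m$. It is a measurable function, invariant as in (L1), of the positions, labels and edges in the depth-$k$ neighborhood of $x$ in the $K$-NN graph, rooted at $x$.*

*(b) The histogram of isomorphism classes of labelled rooted depth-$k$ neighborhoods in the Delaunay graph.*

*(c) The isomorphism class of the entire labelled directed 1-NN graph, recorded as the histogram of its connected components.*

Part (a) includes the edge counts of the directed, undirected and mutual $K$-NN graphs, and all counts of connected labelled subgraphs of bounded size.

### 1.3. Summary of results

Say that a class of tests has exponent $\beta$ over a class of families if two things hold for every $\varepsilon>0$. First, every test is asymptotically powerless at $t=N^{-\beta-\varepsilon}$ in every family. Second, some test is consistent at $t=N^{-\beta+\varepsilon}$ in some family, when $\varepsilon<\beta$. We obtain the following exponents.

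| Densities | Tests based on | Exponent | Critical dimension |
|---|---|---|---|
| Smooth, positive and light-tailed on $\mathbb R^d$ (Assumption 2.1) | any local summary | $\max(\frac14,\frac12-\frac2d)$ | 8 |
| Smooth and bounded below on a convex body (Assumption 3.1) | any $K$-NN count | $\max(\frac14,\frac12-\frac1d)$ | 4 |
| The same | any local summary | $\max(\frac14,\frac12-\frac1{2d})$ | 2 |

In the first row there is no loss of $N^\varepsilon$, or even of a logarithm, and edge counts attain the bound. So without a boundary, the transition at dimension 8 found in [3] is a barrier for every local summary. With a boundary, which is the setting of the theorem in [3], the exponent (1.1) can be improved. The last two rows say by how much.

### 1.4. Organization

Section 2 treats densities on $\mathbb R^d$ and Section 3 treats convex supports. The lower bounds are proved in Appendix A and Proposition 1.2 in Appendix B. The tests that attain the bounds are analyzed in Appendix C.

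## 2. The optimal threshold for densities on $\mathbb R^d$

**Assumption 2.1.** The densities $f_t$ are positive on $\mathbb R^d$, with $f_t(x)\le Ce^{-|x|^c}$. The function $(t,x)\mapsto\log f_t(x)$ is $C^4$, and its partial derivatives of orders one to four are bounded in absolute value by $C\langle x\rangle^C$.

**Theorem 2.2.** *Let $Y$ be a local summary and let Assumption 2.1 hold. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $N$ and all $|t|\le t_0$,*

$$\mathrm{TV}_N(Y,t)\le C\Big(\sqrt N\,t^2+N^{\frac12-\frac2d}|t|+N^{\varepsilon}|t|\Big).\tag{2.1}$$

*In particular, $\mathrm{TV}_N(Y,t_N)\to0$ whenever $N^{\beta_d}t_N\to0$. If $f_t$ is the $N(te_1,\mathrm I_d)$ density, the middle term in (2.1) can be omitted.*

To match the bound, let $T_{12}$ and $T_{21}$ be the numbers of $K$-NN edges from sample 1 to sample 2 and from sample 2 to sample 1. Let $T$ be the total number of edges, and set

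$$V_1=T_{12}-T_{21},\qquad V_2=qT_{12}+pT_{21}-pqT.$$

These are versions of the contrasts used in [5, 6]. Define also

$$I=\int s_0^2f_0,\qquad A=\int\big(\Delta s_0+2\nabla s_0\cdot\nabla\log f_0\big)f_0^{1-2/d}\quad(d\ge3).$$

Up to constant factors, these are the two coefficients in [3]. The next result carries the mean calculation of that paper over to unbounded supports.

**Proposition 2.3.** *Given $\alpha\in(0,1)$, there is a constant $C_\alpha$ such that the test rejecting when $\max(|V_1|,|V_2|)>C_\alpha\sqrt N$ has level at most $\alpha$ under every null density. Under Assumption 2.1, its power tends to 1 along $t_N\to0$ in each of the following cases:*

*(a) $I>0$ and $N^{1/4}|t_N|\to\infty$;*

*(b) $d\ge9$, $A\ne0$ and $N^{1/2-2/d}|t_N|\to\infty$.*

Taking $K=1$, we obtain the threshold of the likelihood ratio test on the nearest neighbor graph.

**Corollary 2.4.** *Let Assumption 2.1 hold with $I>0$, and with $A\neq0$ if $d\ge9$. Let $Y$ be the isomorphism class of the labelled 1-NN graph, and let $t_N\to0$. Then $\mathrm{TV}_N(Y,t_N)$ tends to 0 if $N^{\beta_d}|t_N|\to0$, and to 1 if $N^{\beta_d}|t_N|\to\infty$.*

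### 2.1. Proof outline

A central limit theorem is not enough for (2.1). The test is an arbitrary function, and the histogram may have infinitely many cells, including cells that are observed only once.

Let $F$ be a test based on $Y$, and let $g(x)$ be the mean change in $F$ when a point with label 2 is inserted at $x$. The derivative of the power is $qN\int s_tgf_t$. Since $\int s_tf_t=0$, it suffices to show that $g$ is nearly constant. To compare $g(x)$ with $g(y)$, we exchange the rescaled configurations in two balls around $x$ and $y$. There are three steps.

1. The exchange alters $Y$ along the two spheres. We choose their radius from the data, by a rule that the exchange preserves, so that the alteration is a short sum of frequent increments. Rare patterns inside the balls are moved intact.
2. Frequent increments are masked by binomial noise from the rest of the sample.
3. After averaging over reflections, the exchange distorts probabilities by a relative amount of order $|t|+N^{-2/d}$. A duality inequality converts this into a bound of order $\sqrt N(|t|+N^{-2/d})$ on the derivative.

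Step 2 uses the Bernoulli part method of McDonald [15]; Penrose and Peres [16] used a related decomposition for local limit theorems in stochastic geometry. Exchanging two configurations across a boundary selected from both is an idea familiar from disagreement percolation [20]. Lower bounds for tests based on histograms of independent counts occur in property testing [19].

### 2.2. Examples

**Normal location.** For $N(te_1,\mathrm I_d)$ we have $I=1$. Theorem 2.2 and Proposition 2.3(a) show that the optimal threshold over all local summaries is $N^{-1/4}$ in every dimension. This rate was predicted in [3] for the $K$-NN test on untruncated normal data. The theorem proves the lower bound in that prediction, for all local summaries.

**Spherical normal.** For $N(0,(1+t)^2\mathrm I_d)$, $|t|\le\frac12$, we have $s_0=|x|^2-d$ and

$$A=\int(2d-4|x|^2)f_0^{1-2/d}=-\frac{2d(d+2)}{d-2}\int f_0^{1-2/d}\neq0\qquad(d\ge3).$$

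The optimal threshold is therefore $N^{-\beta_d}$.

## 3. The optimal threshold on a convex support

**Assumption 3.1.** We have $d\ge2$, and the $f_t$ have a common compact convex support $S$ with nonempty interior. For $x$ in the interior of $S$, the function $(t,x)\mapsto\log f_t(x)$ is $C^2$. It is bounded, together with its partial derivatives up to order two.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\varepsilon>0$. For every local summary $Y$, all large $N$ and all $|t|\le t_0$,*

$$\mathrm{TV}_N(Y,t)\le C\Big(\sqrt N\,t^2+N^{\frac12-\frac1{2d}+\varepsilon}|t|\Big).\tag{3.1}$$

*If $Y$ is a $K$-NN count, then*

$$\mathrm{TV}_N(Y,t)\le C\Big(\sqrt N\,t^2+N^{\frac12-\frac1{d}+\varepsilon}|t|\Big).\tag{3.2}$$

**Proposition 3.3.** *Let $d\ge2$ and $f_t(x)=1+t\cos(2\pi x_1)$ on $[0,1]^d$, with $|t|\le\frac12$. In each case below there is a test of the stated kind that has level at most $\alpha$ under every null density, and whose power tends to 1 along $t_N\to0$:*

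*(a) a test based on a 1-NN count, if $N^{1/4}|t_N|\to\infty$;*

*(b) a test based on a 2-NN count, if $N^{1/2-1/d}|t_N|\to\infty$;*

*(c) a test based on a local summary, if $N^{1/2-1/(2d)}|t_N|\to\infty$.*

The gain comes from the roughly $N^{1-1/d}$ points next to the boundary. The count in (b) sees them as an excess of a pattern that also occurs in the interior, against noise of order $\sqrt N$. The summary in (c) uses a pattern that does not occur in the interior, so its noise is smaller.

**Remark 3.4** (Scope). Some locality condition is needed: the decision of Hotelling's test is two-valued and satisfies (L1), yet it detects normal shifts at the parametric rate. We do not verify (L2) for the minimum spanning tree, and we make no claim about the entire $K$-NN graph with $K\ge2$, or about growing $K$ or $d$.

The two sample sizes can be appended to any local summary, and their law does not depend on $t$. Hence (2.1), (3.1) and (3.2) also bound the total variation distance at fixed sample sizes, averaged over the Poisson law of those sizes.

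## Appendix A. Proofs of Theorems 2.2 and 3.2

### A.1. Preliminaries

The bounds are trivial if $|t|>N^{-1/4}$, so assume $|t|\le N^{-1/4}$ and $N$ large. Fix $\varphi:\mathbb A\to[-1,1]$ and let $F=\varphi\circ Y$. Write $D_x$ for insertion of the point $x$ with label 2, and put

$$g(x)=\mathbb E_tD_xF(\mathcal Z).$$

Let $\|\cdot\|$ be the norm of $L^2(f_t)$, and let $\nu$ be the intensity measure of $\mathcal Z$.

We repeatedly use the Mecke formula [14]: for a Poisson process $\eta$ with intensity $\mu$,

$$\mathbb E\sum_{z\in\eta}\psi(z,\eta\setminus\{z\})=\int\mathbb E\psi(z,\eta)\,\mu(dz).$$

Differentiating the likelihood, and using this formula and $\int s_tf_t=0$, gives the standard perturbation identity (see [12])

$$\frac{d}{dt}\mathbb E_tF=qN\int s_t\,g\,f_t.\tag{A.1}$$

Call a quantity *negligible* if it is $O(N^{-k})$ for every $k$, and write $\simeq$ for equality up to a negligible error. An event is negligible if its probability is. An event is *rare* if its probability is $O((\log N)^{-k})$ for every $k$. All these estimates will be uniform in the locations and radii involved.

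Fix $\gamma\in(0,\frac1{10})$ with $5\gamma\le\varepsilon$. With $c$ as in (L2), set

$$\rho=\lceil(\log N)^{2/c}\rceil,\qquad L=(3\lceil\log N\rceil+1)\rho,\qquad M=\lceil N^{1-4\gamma}\rceil,$$

$$\Lambda=\{a\in\mathbb A:\ \mathbb P(\lambda_\circ=a)\ge N^{-\gamma}\}.$$

Then $|\Lambda|\le N^\gamma$, and $\{R>\rho\}$ is negligible. The event $\{\lambda_\circ\notin\Lambda\}$ is rare, because its probability is at most $2^mN^{-\gamma}+Ce^{-m^c}$ with $m=\lceil\sqrt{\log N}\rceil$. A Poisson variable with mean $O(L^d)$ exceeds $L^{d+1}/2$ with negligible probability.

**Windows.** Put $h(x)=(Nf_0(x))^{-1/d}$ and $\sigma_x(w)=x+h(x)w$. The *window* of $x$ is $W_x=\sigma_xB_L$. Define

$$u_x(w,1)=\log\frac{f_0(\sigma_xw)}{f_0(x)},\qquad u_x(w,2)=\log\frac{f_t(\sigma_xw)}{f_0(x)}.$$

Call $x$ *regular* if $Nf_0(x)\ge N^\gamma$ and $|u_x|\le L^{-d-2}$ on $B_L\times\{1,2\}$. Let $\mathfrak m$ be the intensity measure of $\mathcal P$. For regular $x$ and $r\le L$, the process $\sigma_x^{-1}\mathcal Z\cap B_r$ has density

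$$J_x^r(\omega)=\exp\Big(\sum_{z\in\omega\cap B_r}u_x(z)-\int_{B_r}(e^{u_x}-1)\,d\mathfrak m\Big)$$

with respect to the law of $\mathcal P\cap B_r$. Moreover,

$$J_x^r(\omega)=1+O(1/L)\qquad\text{if }|\omega\cap B_r|\le L^{d+1}.\tag{A.2}$$

Fix three disjoint closed balls $U_1,U_2,U_3$ in the interior of the support. All their points are regular. Windows of regular points have diameter $o(1)$, so any two such windows together miss some $U_i$.

### A.2. Technical lemmas

The first lemma is a consequence of the Kabanov–Skorohod isometry [13]. We include the short proof.

**Lemma A.1** (Duality). *Let $\psi_x(\mathcal Z)$ be bounded and jointly measurable, and let it depend only on $\mathcal Z\cap A_x$ for a deterministic set $A_x$. For every bounded functional $G$,*

$$N\Big|\int\mathbb E_t[\psi_xD_xG]f_t(x)\,dx\Big|\le C\sqrt N\,\|G\|_\infty\Big(\int\mathbb E_t\big[(1+\nu(A_x)+|\mathcal Z\cap A_x|)\psi_x^2\big]f_t(x)\,dx\Big)^{1/2}.$$

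*In particular,*

$$\|g\|\le CN^{-1/2}.\tag{A.3}$$

*Proof.* Put $\psi_z=\psi_x$ for $z=(x,2)$, and $\psi_z=0$ for points with label 1. Let

$$\Xi=\sum_{z\in\mathcal Z}\psi_z(\mathcal Z\setminus\{z\})-\int\psi_z(\mathcal Z)\,\nu(dz).$$

The Mecke formula gives $\mathbb E_t[G\,\Xi]=\int\mathbb E_t[\psi_zD_zG]\,\nu(dz)$. Expanding the square and using the formula twice gives

$$\mathbb E_t\Xi^2=\int\mathbb E_t\psi_z^2\,\nu(dz)+\iint\mathbb E_t[D_w\psi_z\,D_z\psi_w]\,\nu(dw)\nu(dz).$$

The double integral is at most $\iint\mathbb E_t(D_w\psi_z)^2$. For $z=(x,2)$, only $w\in A_x$ contributes, and

$$\int_{A_x}\mathbb E_t(D_w\psi_z)^2\,\nu(dw)\le2\,\mathbb E_t\big[(|\mathcal Z\cap A_x|+\nu(A_x))\psi_x^2\big],$$

again by the Mecke formula. Cauchy–Schwarz finishes the proof. For (A.3), take $G=F$, $\psi_x=g(x)$ and $A_x=\emptyset$. ∎

**Lemma A.2** (Resampling). *Let $1\le r\le L-\rho$. Let $\omega$ and $\tilde\omega$ be copies of $\mathcal P\cap B_{r+\rho}$, on one probability space, that agree outside $B_r$. Outside a negligible event,*

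$$Y(\tilde\omega\cup\zeta)-Y(\omega\cup\zeta)=Y(\tilde\omega)-Y(\omega)$$

*for all configurations $\zeta$ outside $B_{r+\rho}$. Outside a rare event, this difference is a sum of at most $L^{d+1}$ elements of $\pm\Lambda$.*

*Proof.* Pass through a third copy that is freshly sampled in $B_r$. It then suffices to treat the case where the parts in $B_r$ are independent of each other and of the common outer part, with $L^{d+1}/2$ in place of $L^{d+1}$.

For $0\le b\le r$, consider $(\tilde\omega\cap B_b)\cup(\omega\setminus B_b)$. Each of these has the law of $\mathcal P\cap B_{r+\rho}$. As $b$ increases, they lead from $\omega$ to $\tilde\omega$ by inserting or deleting one point at a time. The number of steps is Poisson with mean $2|B_r|$.

By the Mecke formula, the expected number of steps whose point is not stable at radius $\rho$ is $2|B_r|\,\mathbb P(R>\rho)$. The expected number of stable steps whose increment is outside $\pm\Lambda$ is at most $2|B_r|\,\mathbb P(\lambda_\circ\notin\Lambda)$. The increment of a stable step does not depend on $\zeta$. Summing over the steps proves both claims. ∎

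We next define the exchange. Let $\mathbb Q$ be the law of a pair $\omega=(\omega_1,\omega_2)$ of independent copies of $\mathcal P\cap B_L$. Let $\Gamma$ be the group of the eight maps

$$(\omega_1,\omega_2)\mapsto(\pm\omega_1,\pm\omega_2),\qquad(\omega_1,\omega_2)\mapsto(\pm\omega_2,\pm\omega_1).$$

Put $\chi(\tau)=1$ for the first four maps and $\chi(\tau)=-1$ for the other four. For $\tau\in\Gamma$, let $\tau_r$ apply $\tau$ to the parts in $B_r$ and leave the rest fixed. It preserves $\mathbb Q$.

Let $r_0$ be the smallest positive integer at which the origin, with label 2, is stable in both $\omega_1$ and $\omega_2$, truncated at $\rho$. The event $\{r_0=r\}$ depends only on the parts in $B_r$, and it is $\Gamma$-invariant by (L1). Call an element of $\mathbb A$ *short* if it is a sum of at most $2L^{d+1}$ elements of $\pm\Lambda$.

**Lemma A.3** (Choice of radius). *There is an integer-valued $\kappa(\omega)\in[r_0,L-\rho]$ with the following properties under $\mathbb Q$.*

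*(a) For each $\tau\in\Gamma$, the map $\omega\mapsto\tau_\kappa\omega$ preserves $\mathbb Q$, $\kappa$ and $r_0$.*

*(b) The event $\{\kappa\ne r_0\}$ is rare.*

*(c) Outside a negligible event there are short elements $\Delta_\tau(\omega)$, $\tau\in\Gamma$, such that the following holds. For any disjoint windows $W_x,W_y$ and any configuration $\zeta$ outside them, replacing $\omega$ by $\tau_\kappa\omega$ changes $Y(\sigma_x\omega_1\cup\sigma_y\omega_2\cup\zeta)$ by $\Delta_\tau(\omega)$.*

*Proof.* Define

$$H_r(\omega)=Y(\omega_1\cap B_r)+Y(\omega_2\cap B_r),\qquad\Theta_r=H_{r+\rho}-H_r.$$

By (L1), $H_r\circ\tau_r=H_r$. Fix $r$ and apply Lemma A.2 in one window and then in the other, using (L1) to rescale. Outside a negligible event, $\tau_r$ changes $Y(\sigma_x\omega_1\cup\sigma_y\omega_2\cup\zeta)$ by

$$H_{r+\rho}(\tau_r\omega)-H_{r+\rho}(\omega)=\Theta_r(\tau_r\omega)-\Theta_r(\omega).\tag{A.4}$$

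Outside a rare event this element is short.

Suppose $r\ge3\rho$, and resample both configurations in $B_{r-\rho}$. By Lemma A.2 at radius $r-\rho$, the quantities $H_r$ and $H_{r+\rho}$ change by the same amount outside a negligible event. By Fubini's theorem, we can fix the resampled parts so that this remains true. Hence, outside a negligible event, $\Theta_r$ equals a function $\tilde\Theta_r$ of the configurations in the shell $B_{r+\rho}\setminus B_{r-\rho}$. For $r\le\rho$, put $\tilde\Theta_r=\Theta_r$.

Let $E_r$ be the event that $\tilde\Theta_r(\tau_r\omega)-\tilde\Theta_r(\omega)$ is short for all $\tau$. Consider the group of 64 maps that apply one element of $\Gamma$ inside $B_r$ and another outside $B_r$. Let $G_r$ be the intersection of the images of $E_r$ under this group. Then $G_r$ is invariant under the group, and its complement is rare. It depends only on the parts in $B_{r+\rho}$, and only on the shell when $r\ge3\rho$.

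Let $\kappa$ be the first entry $r$ of the list

$$r_0,\ 3\rho,\ 6\rho,\ \dots,\ 3\lceil\log N\rceil\rho$$

for which $G_r$ occurs. If there is none, let $\kappa$ be the last entry.

A union bound over the $\rho$ values of $r_0$ gives (b). The shells at radii $3\rho,6\rho,\dots$ are disjoint, so the corresponding events are independent. They all fail with probability $(o(1))^{\log N}$, which is negligible. Together with (A.4) and a union bound over $r$ and $\tau$, this gives (c).

For (a), suppose $\kappa(\omega)=r$. Since $r\ge r_0$, the map $\tau_r$ does not change $r_0$. It preserves $G_r$. Every earlier entry $r'$ satisfies $r'+\rho\le r$, so $\tau_r$ acts as $\tau$ on all of $B_{r'+\rho}$ and preserves $G_{r'}$. Thus the measure preserving bijection $\tau_r$ maps $\{\kappa=r\}$ onto itself. Summing over $r$ proves (a). ∎

Fix $U\in\{U_1,U_2,U_3\}$. For $a\in\mathbb A$ and a configuration $\zeta$ outside $U$, define

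$$\Phi(\zeta,a)=\mathbb E_t\,\varphi\big(Y(\zeta\cup(\mathcal Z\cap U))+a\big),\qquad\nabla_\lambda\Phi(\zeta,a)=\Phi(\zeta,a+\lambda)-\Phi(\zeta,a).$$

**Lemma A.4** (Smoothing). *For all $\zeta$, all $a$, and all $\lambda,\lambda'\in\pm\Lambda$,*

$$|\nabla_\lambda\Phi(\zeta,a)|\le CM^{-1/2},\qquad|\nabla_\lambda\nabla_{\lambda'}\Phi(\zeta,a)|\le CM^{-1}.$$

*Proof.* Fix $\lambda\in\Lambda$. Draw $\omega$ with the law of $\mathcal P\cap B_L$, and draw an independent point $z$, uniform in $B_1$ and labelled like $o$. Condition on the event that $z$ is stable at radius $\rho$ in $\omega$, that $D_zY(\omega)=\lambda$, and that $|\omega|<L^{d+1}$. This event has probability at least $N^{-\gamma}/2$. Then toss a fair coin and output $\omega$ or $\omega\cup\{z\}$. We call this procedure a *$\lambda$-switch*.

The output has at most $L^{d+1}$ points. By the Mecke formula, its density with respect to the law of $\mathcal P\cap B_L$ is at most $CN^\gamma L^{d+1}$.

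Place at least $cN/L^d$ disjoint windows in $U$. Their rescaled contents are independent. By (A.2), their densities are at least $\frac12$ on configurations with at most $L^{d+1}$ points. Also,

$$|\Lambda|\cdot N^{-3\gamma}\cdot CN^\gamma L^{d+1}\le\tfrac12.$$

So the content of each window can be generated by running a $\lambda$-switch with probability $N^{-3\gamma}$ for each $\lambda\in\Lambda$, and drawing from a residual law otherwise. By the Chernoff bound, outside a negligible event there are at least $M$ switches for every $\lambda$.

On this event, condition on everything except the coins of the first $M$ switches of each kind. By stability and (L1), turning on the coin of a $\lambda$-switch adds $\lambda$ to $Y$, whatever lies outside its window. Therefore

$$Y=Y'+\sum_{\lambda\in\Lambda}b_\lambda\lambda,$$

where $Y'$ is fixed and the $b_\lambda$ are independent $\mathrm{Bin}(M,\frac12)$ variables. The first and second differences of this binomial mass function have $\ell^1$ norms $O(M^{-1/2})$ and $O(M^{-1})$. Summation by parts gives the lemma. ∎

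Let $\delta\in[0,1]$. Call two regular points $x,y$ *$\delta$-matched* if one of the following holds on $B_L$.

- **(M1)** For each $v\in\{x,y\}$ and each label $j$, there is $b\in\mathbb R^d$ with $|b|^2\le\delta$ and $|u_v(w,j)-b\cdot w|\le\delta(1+|w|^2)$.
- **(M2)** For each label $j$, $|u_x(w,j)-u_y(-w,j)|\le\delta$.

Write $\bar J_x^r(\omega)=\frac12\big(J_x^r(\omega)+J_x^r(-\omega)\big)$.

**Lemma A.5.** *If $x,y$ are $\delta$-matched, $1\le r\le L$, and $n=|\omega\cap B_r|\le L^{d+1}$, then*

$$|\bar J_x^r(\omega)-\bar J_y^r(\omega)|\le C\delta(r+n)^C.$$

*Proof.* Assume (M1). Let $\ell(\omega)$ be the sum of the linear terms $b\cdot w$ over $\omega\cap B_r$. It is odd in $\omega$, and $|\ell(\omega)|\le\sqrt\delta\,rn$. The linear terms integrate to zero over $B_r$, and $|e^{u_x}-1-u_x|\le C\delta r^4$ there. Hence

$$\log J_x^r=\ell+O\big(\delta(r+n)^C\big).$$

By (A.2) we may expand the exponential, which gives $J_x^r=1+\ell+O(\delta(r+n)^C)$. Averaging over $\pm\omega$ removes $\ell$. The same holds for $y$.

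Under (M2), $|\log J_x^r(\pm\omega)-\log J_y^r(\mp\omega)|\le C\delta(n+r^d)$, and the claim follows from (A.2). ∎

### A.3. Comparing two locations

**Proposition A.6.** *Let $\mathcal G$ be a bounded measurable set, and let $y(x)$ and $\delta(x)$ be measurable functions on it. Suppose that, for each $x\in\mathcal G$, the points $x$ and $y(x)$ are regular, are $\delta(x)$-matched, and have disjoint windows. Then*

$$N\Big|\int_{\mathcal G}s_t(x)\big(g(x)-g(y(x))\big)f_t(x)\,dx\Big|\le C\sqrt N\,\|s_t\delta\mathbf 1_{\mathcal G}\|+CN^{5\gamma}.$$

*Proof.* After splitting $\mathcal G$ into three parts, we may assume that all the windows miss one ball $U=U_i$. Fix $x$, and write $y=y(x)$ and $\delta=\delta(x)$. Let $\omega=(\omega_1,\omega_2)$ be the rescaled contents of $W_x$ and $W_y$. Let $n_r$ be their total number of points in $B_r$. Put

$$J(\omega)=J_x^L(\omega_1)J_y^L(\omega_2)\mathbf 1\{n_L\le L^{d+1}\},$$

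$$\Psi(\omega,a)=\mathbb E_t\,\Phi\big(\sigma_x\omega_1\cup\sigma_y\omega_2\cup(\mathcal Z\setminus(W_x\cup W_y\cup U)),\,a\big),$$

where $\omega$ is held fixed in the expectation. Thus $\Psi(\omega,a)$ is the conditional mean of $\varphi(Y(\mathcal Z)+a)$ given the contents of the two windows. It satisfies the bounds of Lemma A.4.

The event $\{n_L>L^{d+1}\}$ is negligible under $\mathbb P_t$. Off this event, $J$ is the density of $\omega$ with respect to $\mathbb Q$, and $\frac12\le J\le2$. So events that are negligible or rare under $\mathbb Q$ remain so under $\mathbb P_t$.

*Step 1: change of variables.* Let $\lambda_i$ be the increment of $Y$ when the origin, with label 2, is added to $\omega_i\cap B_{r_0}$. By (L2),

$$g(x)\simeq\mathbb E_{\mathbb Q}\big[J\,\nabla_{\lambda_1}\Psi(\omega,0)\big],\qquad g(y)\simeq\mathbb E_{\mathbb Q}\big[J\,\nabla_{\lambda_2}\Psi(\omega,0)\big].$$

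Substitute $\tau_\kappa\omega$ for $\omega$, as Lemma A.3(a) permits. The substitution fixes $\lambda_1$ and $\lambda_2$ if $\chi(\tau)=1$, and exchanges them if $\chi(\tau)=-1$. By Lemma A.3(c), outside a negligible event, $\Psi(\tau_\kappa\omega,a)=\Psi(\omega,a+\Delta_\tau)$ for all $a$. Set $\Delta_\tau=0$ on the exceptional event. Averaging over $\tau$ gives

$$g(x)-g(y)\simeq\frac14\sum_{\tau\in\Gamma}\chi(\tau)\,\mathbb E_{\mathbb Q}\big[J(\tau_\kappa\omega)\,\nabla_{\lambda_1}\Psi(\omega,\Delta_\tau)\big].\tag{A.5}$$

*Step 2: expansion in $\Delta_\tau$.* Write $\Delta_\tau=\sum_{\lambda\in\Lambda}k_{\tau,\lambda}\lambda$, with integers $k_{\tau,\lambda}(\omega)$ satisfying $\sum_\lambda|k_{\tau,\lambda}|\le2L^{d+1}$. Telescope, using the second bound of Lemma A.4 and the identity $\nabla_{-\lambda}=-\nabla_\lambda-\nabla_\lambda\nabla_{-\lambda}$. For every $a\in\mathbb A$, this gives

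$$\Psi(\omega,a+\Delta_\tau)=\Psi(\omega,a)+\sum_{\lambda\in\Lambda}k_{\tau,\lambda}\nabla_\lambda\Psi(\omega,a)+O(L^C/M).$$

We use this at $a=0$ and at $a=\lambda_1$. Note that $\lambda_1$ need not belong to $\Lambda$.

Define $F_\lambda(\mathcal Z)=\nabla_\lambda\Phi(\mathcal Z\setminus U,0)$. This functional does not depend on $x$, and $|F_\lambda|\le CM^{-1/2}$. Outside a negligible event,

$$\mathbb E_t[D_xF\mid\omega]=\nabla_{\lambda_1}\Psi(\omega,0),\qquad\mathbb E_t[D_xF_\lambda\mid\omega]=\nabla_{\lambda_1}\nabla_\lambda\Psi(\omega,0).$$

So (A.5) becomes

$$g(x)-g(y)=\mathbb E_t[\psi_xD_xF]+\sum_{\lambda\in\Lambda}\mathbb E_t[\psi_{x,\lambda}D_xF_\lambda]+O(L^C/M),\tag{A.6}$$

where

$$\psi_x=\frac14\sum_\tau\chi(\tau)\frac{J(\tau_\kappa\omega)}{J(\omega)},\qquad\psi_{x,\lambda}=\frac14\sum_\tau\chi(\tau)k_{\tau,\lambda}\frac{J(\tau_\kappa\omega)}{J(\omega)}.$$

Both weights are set to zero when $n_L>L^{d+1}$. This loses nothing, since $\tau_\kappa$ preserves $n_L$.

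*Step 3: integration in $x$.* Multiply (A.6) by $Ns_tf_t$ and integrate over $\mathcal G$. Since $\|s_t\|\le C$, the remainder contributes $O(L^CN^{4\gamma})$. The weights $\psi_{x,\lambda}$ are $O(L^{d+1})$ and depend only on the two windows. By Lemma A.1, their total contribution is

$$O\big(|\Lambda|\,L^C\sqrt{N/M}\big)=O(L^CN^{3\gamma}).$$

For the first term of (A.6), the factors of $J$ from outside $B_\kappa$ cancel. Thus $\psi_x=\psi_x^\kappa\,\mathbf 1\{n_L\le L^{d+1}\}$, where

$$\psi_x^r=\frac{\bar J_x^r(\omega_1)\bar J_y^r(\omega_2)-\bar J_x^r(\omega_2)\bar J_y^r(\omega_1)}{J_x^r(\omega_1)J_y^r(\omega_2)}\,\mathbf 1\{n_r\le L^{d+1}\}.$$

Lemma A.5 and (A.2) give $|\psi_x^r|\le C\delta(r+n_r)^C$. Decompose

$$\psi_x=\sum_{r=1}^\rho\mathbf 1\{r_0=r\}\psi_x^r+\psi_x'.$$

The $r$-th summand depends only on the points in $A_x=\sigma_xB_r\cup\sigma_yB_r$. By (A.2), (L2) and Cauchy–Schwarz,

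$$\mathbb E_t\big[(1+\nu(A_x)+n_r)\mathbf 1\{r_0=r\}(\psi_x^r)^2\big]\le C\delta^2\,\mathbb E_{\mathbb Q}\big[(r+n_r)^C\mathbf 1\{r_0=r\}\big]\le C\delta^2r^Ce^{-(r-1)^c/2}.$$

The square roots of these bounds are summable in $r$. The remaining weight satisfies $|\psi_x'|\le C\delta L^C$, and it vanishes outside a rare event by Lemma A.3(b). Its corresponding second moment, with $A_x=W_x\cup W_y$, is therefore $O(\delta^2)$.

Apply Lemma A.1 to each of these weights multiplied by $s_t\mathbf 1_{\mathcal G}$. The first term of (A.6) then contributes at most $C\sqrt N\|s_t\delta\mathbf 1_{\mathcal G}\|$. ∎

### A.4. Proof of Theorem 2.2

For a large constant $C_0$, let

$$\mathcal G=\big\{x:\ C_0LN^{-1/d}\le|x|\le(\log N)^{C_0},\ Nf_0(x)\ge N^\gamma\big\}.$$

On $\{|x|\le(\log N)^{C_0}\}$ we have $f_t\le2f_0$, and $|s_t|$ is bounded by a power of $\log N$. The integral of $|s_t|f_t$ outside this ball is negligible. Hence

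$$N\int_{\mathcal G^c}|s_t|f_t\le N^{2\gamma}.\tag{A.7}$$

On $\mathcal G$ we have $h(x)\le N^{-\gamma/d}$, so the origin and all points of $\mathcal G$ are regular. For $x\in\mathcal G$, both $W_x$ and $W_0$ have radius at most $|x|/3$. Indeed, their radii are $O(LN^{-1/d})$ if $|x|\le1$, and $o(1)$ in any case.

Since $f_0$ is bounded, $h(0)\le Ch(x)$. Taylor's theorem shows that $x$ and $y(x)=0$ satisfy (M1) with

$$\delta(x)=C\langle x\rangle^C\big(|t|+h(x)^2\big).$$

If $d\ge5$, then $\int\langle x\rangle^Ch^4f_0=N^{-4/d}\int\langle x\rangle^Cf_0^{1-4/d}=O(N^{-4/d})$. If $d\le4$, then $h^4f_0\le h^df_0=1/N$ on $\mathcal G$. In both cases,

$$\|s_t\delta\mathbf 1_{\mathcal G}\|\le C\big(|t|+N^{-2/d}+N^{\gamma-1/2}\big).$$

Since $\int s_tf_t=0$, we may replace $g$ by $g-g(0)$ in (A.1). Proposition A.6, (A.7) and the bound $|g|\le2$ then give

$$\Big|\frac d{dt}\mathbb E_tF\Big|\le C\big(\sqrt N|t|+N^{1/2-2/d}+N^{5\gamma}\big).$$

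Integrating in $t$ and taking the supremum over $\varphi$ proves (2.1).

For the normal location family, take $y(x)=-x$ instead. The set $\mathcal G$ is symmetric, and $\log(f_t(v)/f_t(-v))=2tv_1$. So (M2) holds with $\delta(x)=C|t|\langle x\rangle$. Writing $\dot f_t=s_tf_t$, we have

$$\int g\dot f_t=\frac12\int\big(g(x)-g(-x)\big)\dot f_t(x)\,dx+\frac12\int g(x)\big(\dot f_t(x)+\dot f_t(-x)\big)\,dx.$$

By Proposition A.6 and (A.7), $N$ times the first term is $O(\sqrt N|t|+N^{5\gamma})$. For the second term, the function

$$\frac{\dot f_t(x)+\dot f_t(-x)}{f_t(x)}=x_1(1-e^{-2tx_1})-t(1+e^{-2tx_1})$$

has $L^2(f_t)$ norm $O(|t|)$. By (A.3), $N$ times the second term is $O(\sqrt N|t|)$. Integrating in $t$ gives (2.1) without its middle term. ∎

### A.5. Proof of Theorem 3.2

By (A.3), there is a point $y\in U_1$ with $|g(y)|\le CN^{-1/2}$. Let $\mathcal G$ be the set of points of $S$ at distance at least $C_0LN^{-1/d}$ from both $\partial S$ and $y$. For large $C_0$, Proposition A.6 applies with $y(x)=y$ and $\delta=C(|t|+N^{-2/d})$, by (M1). Thus

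$$\Big|\frac d{dt}\mathbb E_tF\Big|\le C\big(\sqrt N|t|+N^{1/2-2/d}+N^{5\gamma}\big)+CN\int_{S\setminus\mathcal G}|g-g(y)|f_t.\tag{A.8}$$

By convexity, $S\setminus\mathcal G$ has volume $O(LN^{-1/d})$. Cauchy–Schwarz and (A.3) bound the last term by $C\sqrt L\,N^{1/2-1/(2d)}$. This proves (3.1).

Now let $Y$ be a $K$-NN count. We will show that

$$\sup_{x\in S}|g(x)|\le CM^{-1/2}.\tag{A.9}$$

The last term of (A.8) is then $O(LN^{1/2-1/d+2\gamma})$, which proves (3.2).

Degrees in the $K$-NN graph are bounded in terms of $K$ and $d$. So, apart from a null set of configurations, the increments of $Y$ take finitely many values. Suppose that inserting the origin with label 2 gives the increment $a$ on a set of $n$-point configurations of positive Lebesgue measure, where $n\ge K+1$. We claim that $\mathbb P(\lambda_\circ=a)>0$.

By scaling, we may take these configurations to lie in $B_1$. With positive probability, the following all hold:

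- $\mathcal P\cap B_1$ is one of these configurations;
- $B_4\setminus B_1$ is empty;
- every ball of radius $\frac12$ centered on $\partial B_5$ contains at least $K+2$ points.

Then the points of $B_1$ have their $K$ nearest neighbors in $B_1$. Any ball centered outside $B_4$ that reaches $B_1$ contains at least $K+2$ points. So the graph splits into an inner and an outer part, and inserting the origin affects only the inner part. This proves the claim. For large $N$, each of these finitely many values $a$ therefore belongs to $\Lambda$.

Let $\ell=N^{-1/(2d)}$. Outside a negligible event, every ball of radius $\ell$ centered in $S$ contains at least $K+2$ points of $\mathcal Z$. Then all edges have length at most $\ell$, both before and after $x$ is inserted. Hence, outside a negligible event, $D_xY(\mathcal Z)$ equals a $\Lambda$-valued function $\lambda_x$ of $\mathcal Z\cap B(x,C\ell)$. Choose $U=U_i$ disjoint from this ball. Then

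$$g(x)\simeq\mathbb E_t\,\nabla_{\lambda_x}\Phi(\mathcal Z\setminus U,0),$$

and Lemma A.4 gives (A.9). ∎

## Appendix B. Proof of Proposition 1.2

Condition (L1) is immediate. Set $K=1$ in cases (b) and (c). By the definitions in Section 1.2, every edge has a *witness*: a closed ball that contains both endpoints and at most $K+1$ points in all.

Let $r$ be large and put $\ell=r^{1/(d+2)}$. Consider the event that every ball of radius $\ell$ inside $B_r$ contains at least $K+2$ points of $\mathcal P$. By a covering argument, it fails with probability at most $Cr^de^{-c\ell^d}$.

On this event, a witness that meets $B_{r/2}$ has radius less than $\ell$, since otherwise it would contain a ball of radius $\ell$ inside $B_r$. This holds with or without $o$, and for any configuration outside $B_r$. Consequently, edges with an endpoint in $B_{r/2}$ have length at most $2\ell$ and do not depend on the points outside $B_r$. An edge created or destroyed by inserting $o$ has a witness containing the origin, so it lies in $B_{2\ell}$.

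In cases (a) and (b), every neighborhood that changes therefore lies in $B_{(4k+2)\ell}\subset B_{r/2}$. Thus $o$ is stable at radius $r$, which gives (L2).

For (c) we also exclude long descending chains, as in Häggström and Meester [8]. Let $j=\lfloor r/(20\ell)\rfloor$, which is of order $\ell^{d+1}$. Consider sequences of $j+1$ distinct points of $\mathcal P\cap B_r$ whose consecutive distances are nonincreasing and at most $2\ell$. Their expected number is at most

$$|B_r|\,|B_{2\ell}|^j/j!\le|B_r|e^{-j}.$$

Suppose there is no such sequence. A simple path in the 1-NN graph is a union of at most two directed paths, because out-degrees are at most one. Edge lengths are nonincreasing along a directed path. A simple path from $B_{2\ell}$, stopped on leaving $B_{r/2}$, has at least $r/(4\ell)-1$ edges. Even after $o$ is removed, it would contain an excluded sequence. So all components meeting $B_{2\ell}$ lie in $B_{r/2}$, before and after the insertion. The other components do not change. This gives (L2).

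Finally, on these events $\lambda_\circ$ has a short description. In case (a), it takes finitely many values. In cases (b) and (c), with $n=|\mathcal P\cap B_r|$, it is a signed sum of at most $2n+1$ isomorphism classes of graphs on at most $n+1$ vertices. There are at most $2^{C(n+1)^3}$ such sums. Since $\mathbb P(n>r^{d+1})\le e^{-r}$ for large $r$, (L3) follows. ∎

## Appendix C. Tests attaining the bounds

Put $\phi=pf_0+qf_t$ and $v=pq(f_t-f_0)/\phi$, so that $|v|\le1$ and $\int v\phi=0$. The positions form a Poisson process of intensity $N\phi$. Given the positions, the labels are independent, and $x$ has label 2 with probability $q+v(x)$.

The Poincaré inequality [14] states that $\operatorname{Var}G\le\int\mathbb E(D_zG)^2\,\nu(dz)$. Since $K$-NN counts have almost surely bounded increments, their variances are $O(N)$, uniformly over the densities.

### C.1. Proof of Proposition 2.3

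Given the positions, an edge $x\to y$ has labels $(1,2)$ with probability $(p-v(x))(q+v(y))$. The mean out-degree of an inserted point does not depend on its location, so $\mathbb E_t\sum_{x\to y}v(x)=0$. It follows that

$$\mathbb E_tV_1=\mathbb E_t\sum_{x\to y}\big(v(y)-v(x)\big),\qquad\mathbb E_tV_2=-\mathbb E_t\sum_{x\to y}v(x)v(y).\tag{C.1}$$

Both means vanish under every null, and Chebyshev's inequality gives $C_\alpha$.

Let $t=t_N\to0$. In this proof put $h=(N\phi(x))^{-1/d}$. Let $\pi_x(r)$ be the probability that $B(x,hr)$ contains fewer than $K$ points. For a point inserted at $x$, the mean of $\sum_{y:x\to y}(v(y)-v(x))$ is

$$m(x)=\int\big(v(x+hw)-v(x)\big)\frac{\phi(x+hw)}{\phi(x)}\,\pi_x(|w|)\,dw.$$

Restrict attention to those $x$ with $|x|\le(\log N)^{C_0}$ and $N\phi(x)\ge N^{1/10}$. The remaining $x$ have total $N\phi$-mass $O(N^{1/5})$, and they contribute $O(N^{1/5})$ to (C.1).

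For the retained $x$, the range $|w|>(\log N)^2$ contributes negligibly to $m(x)$, because $\pi_x((\log N)^2)$ is negligible. On the complementary range, $\phi(x+hw)/\phi(x)\to1$ uniformly and $\pi_x(|w|)\le Ce^{-c|w|^d}$.

Now $v+q$ is the logistic function of $\log(q/p)+\log(f_t/f_0)$. By Assumption 2.1, $v$ and its derivatives up to order three are $O(|t|\langle x\rangle^C)$. Also, $v/t\to pqs_0$ pointwise, together with the first two derivatives. Expand the integrand of $m(x)$ in $h$, keeping $\pi_x$ fixed. The linear term integrates to zero, because $\pi_x$ is radial. Up to a negligible error,

$$m(x)=\frac{h^2}{2d}\big(\Delta v+2\nabla v\cdot\nabla\log\phi\big)(x)\int_{|w|\le(\log N)^2}|w|^2\pi_x(|w|)\,dw+O\big(|t|h^3\langle x\rangle^C\big).$$

The last integral converges to a positive constant depending only on $K$ and $d$. Since $\mathbb E_tV_1=N\int m\phi$, dominated convergence gives, for $d\ge3$ and a constant $c_*>0$,

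$$\mathbb E_tV_1=tN^{1-2/d}\big(c_*A+o(1)\big)+O(N^{1/5}).$$

Next write $v(x)v(y)=v(x)^2+v(x)(v(y)-v(x))$. For the retained $x$ we have $h\le N^{-1/(10d)}$, so in every dimension

$$\mathbb E_tV_2=-Nt^2\big(Kp^2q^2I+o(1)\big)+O(N^{1/5}).$$

In each case of the proposition, one of the two means is of larger order than $\sqrt N$. The variances are $O(N)$, so the power tends to 1. ∎

### C.2. Proof of Proposition 3.3

**(a)** Use $V_2$ with $K=1$. Here $v$ and its gradient are $O(|t|)$, and $\int v^2\phi\ge ct^2$. Outside a negligible event, all edges have length at most $N^{-1/(2d)}$. So (C.1) gives $\mathbb E_tV_2\le-cNt^2$, and Chebyshev's inequality applies.

For (b) and (c), we select points using their positions alone, and let $Y_j$ be the number of selected points with label $j$. With $V=pY_2-qY_1$, the test rejects when

$$|V|>\sqrt{(Y_1+Y_2)/\alpha}.$$

Given the positions, the mean of $V$ is the sum of $v$ over the selected points, and its variance is at most $Y_1+Y_2$. The level is therefore at most $\alpha$ under every null.

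**(b)** Select $x$ if its two nearest neighbors lie on the same side of $x$ in the first coordinate. Then $(Y_1,Y_2)$ is a 2-NN count.

Insert a point at $x$, and condition on the distance $r$ to its third nearest neighbor, ignoring the negligible event that there is none. The two nearer points, in random order, are independent with density proportional to $\phi$ on $B(x,r)\cap[0,1]^d$. Let $\theta_x$ be the probability that one such point lies to the right of $x$. Then $x$ is selected with conditional probability

$$\theta_x^2+(1-\theta_x)^2=\tfrac12+2(\theta_x-\tfrac12)^2.$$

Since $v\phi=pqt\cos(2\pi x_1)$ has integral zero,

$$\mathbb E_tV\simeq2pqNt\int_{[0,1]^d}\cos(2\pi x_1)\,\mathbb E_t(\theta_x-\tfrac12)^2\,dx.$$

Suppose $x_1\in[\frac18,\frac78]$. For $r\le\frac18$, the set $B(x,r)\cap[0,1]^d$ is symmetric about $x$ in the first coordinate. Since $\phi$ is Lipschitz and bounded below, $|\theta_x-\frac12|\le Cr$, and this bound is trivial for $r>\frac18$. Such $x$ contribute $O(N^{-2/d})$ to the integral.

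For all other $x$, the cosine is at least $2^{-1/2}$. Suppose $x_1\le N^{-1/d}$ and the other coordinates lie in $[\frac14,\frac34]$. With probability at least $c$, we have $2\le N^{1/d}r\le3$. The face $\{x_1=0\}$ then cuts a fixed fraction off the left half of the ball, so $\theta_x\ge\frac12+c$.

The integral is therefore at least $cN^{-1/d}$, and $|\mathbb E_tV|\ge c|t|N^{1-1/d}$. This is of larger order than $\sqrt N$. Since $\operatorname{Var}V=O(N)$ and $Y_1+Y_2=O_P(N)$, the power tends to 1.

**(c)** Let $\mathcal C=\{w:w_1>\max_{i\ge2}|w_i|\}$. Select $x$ if at least one of $x+\mathcal C$ and $x-\mathcal C$ contains no sample point. These are the maximal and minimal points for a cone order; see [21] for limit theorems on maximal points.

We first check that $(Y_1,Y_2)$ is a local summary. Condition (L1) is clear. Suppose $\mathcal C\cap B_r$ and $-\mathcal C\cap B_r$ each contain a point of $\mathcal P$. Then $o$ is not selected. Since $\mathcal C+\mathcal C\subset\mathcal C$, any cone $x\pm\mathcal C$ containing the origin already contains one of these two points. So the increment is zero, whatever lies outside $B_r$. This gives $\mathbb P(R>r)\le Ce^{-cr^d}$ and $\lambda_\circ=0$ almost surely, which proves (L2) and (L3).

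If $x_1\in[\frac18,\frac78]$, both cones at $x$ meet the cube in volume at least $c$. With probability tending to one, no such point is selected. Every selected point then satisfies $v(x)/t\ge c$.

Put $h=N^{-1/d}$. Place at least $cN^{1-1/d}$ disjoint boxes $[0,h]\times Q$ in the cube, where each $Q$ is a $(d-1)$-dimensional cube of side $3h$. Independently, and with probability at least $c$, each box contains exactly one point, lying over the central subcube of $Q$ of side $h$. Such a point $x$ is selected, because $(x-\mathcal C)\cap[0,1]^d$ lies in its box. Thus $Y_1+Y_2\ge cN^{1-1/d}$ with probability tending to one.

On these events, the conditional mean of $V$ has absolute value at least $c|t|(Y_1+Y_2)$. Its ratio to $\sqrt{Y_1+Y_2}$ is at least $c|t|N^{1/2-1/(2d)}$, which tends to infinity. The conditional Chebyshev inequality completes the proof. ∎
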